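# Second-order biases in Birnbaum–Saunders nonlinear regression models: a proof by symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the formulae of Lemonte and Cordeiro [2009, Birnbaum–Saunders nonlinear regression models, *Computational Statistics and Data Analysis*, **53**, 4441–4452] for the second-order biases of the maximum likelihood estimates in their class of models. The proof uses no general bias formula and evaluates no third-order cumulant. For the regression parameters only one term contributes, because the errors are symmetric and least-squares coefficients are uncorrelated with residuals. For the shape parameter, the bias is read from its explicit likelihood equation.

*Key words:* Bias correction, Birnbaum–Saunders distribution, nonlinear regression, symmetric errors.

## 1 Introduction

The distribution of Birnbaum and Saunders (1969) is a standard model for the life of a material under cyclic stress. A lifetime $T$ has this distribution, with shape $\alpha>0$ and scale $\eta>0$, when

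$$
Z=\frac1\alpha\left(\sqrt{\frac T\eta}-\sqrt{\frac\eta T}\right)=\frac2\alpha\sinh\frac\varepsilon2,\qquad \varepsilon=\log T-\log\eta,
$$

is standard normal. The law of $\varepsilon$, called sinh-normal, is symmetric about zero.

Rieck and Nedelman (1991) let $\log\eta$ be a linear function of unknown parameters, and Lemonte and Cordeiro (2009) allowed it to be nonlinear. The main results of the latter paper, its equations (5) and (6), are the $n^{-1}$ biases of the maximum likelihood estimates (MLEs). They are obtained by inserting eight families of third-order cumulants and cumulant derivatives into the general formula of Cox and Snell (1968), and then reducing the multiple sums to matrix form. We know of no other proof.

In this paper we prove both results, for the same class of models, without that formula and those cumulants. Apart from the Fisher information, the moments we need come from the mean and variance of $Z^2$ and one integration by parts.

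Most analytical work on bias follows Cox and Snell. Kosmidis and Firth (2010) put their formula in matrix form, which still requires third-order joint moments; see Kosmidis (2014). Cordeiro et al. (2000) applied it to symmetric nonlinear regression, and Melo et al. (2015) to elliptical models. Both take the shape of the error density as known, so neither covers the estimation of $\alpha$. Withers and Nadarajah (2010) obtained biases of regression M-estimators without assuming symmetry.

Our ingredients are classical. Like Cox and Snell, we start from a quadratic expansion of the likelihood equations. Box (1971) and Cook et al. (1986) used direct expansions for normal errors, and the latter interpreted the bias through the gap between the linear and quadratic approximations of the mean. Reversing the signs of the errors to prove unbiasedness in linear models is the device of Kakwani (1967) and Andrews (1986). Here it removes, without calculating it, the whole part of the expansion for the regression parameters that does not involve the curvature of the mean.

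Section 2 sets out the model and the assumptions. Section 3 contains the proof. Section 4 treats some special models, and Section 5 gives our conclusions.

## 2 Model specification

The log-lifetimes satisfy

$$
y_i=\mu_i(\beta)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}
$$

where $\mu_i(\beta)=f_i(x_i;\beta)$ is a known function of $\beta\in\mathbb R^p$ and the variables $Z_i=(2/\alpha)\sinh(\varepsilon_i/2)$ are independent and standard normal. Put $\theta=(\beta^\top,\alpha)^\top$ and $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^\top$. Let $d_i$ and $M_i$ be the gradient and Hessian of $\mu_i$ at the true $\beta$. The $n\times p$ matrix $D$ has rows $d_i^\top$ and rank $p$, and the $n\times p^2$ matrix $G$ has rows $\operatorname{vec}(M_i)^\top$.

Since $\cosh\varepsilon_i=1+\alpha^2Z_i^2/2$, we have

$$
c:=\mathbb E(\cosh\varepsilon_i)=1+\frac{\alpha^2}2,\qquad \operatorname{Var}(\cosh\varepsilon_i)=\frac{\alpha^4}2. \tag{2}
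$$

The error density $\pi$ and its location score $u=-\pi'/\pi$ are

$$
\pi(x;\alpha)\propto\frac1\alpha\cosh\frac x2\,\exp\left(-\frac{\cosh x-1}{\alpha^2}\right),\qquad
u(x;\alpha)=\frac{\sinh x}{\alpha^2}-\frac12\tanh\frac x2,
$$

where a prime denotes $\partial/\partial x$. For every $\alpha$, the function $u$ is odd in $x$. The score $U$ of the log-likelihood $\ell$ has components

$$
U_\beta=\sum_i\nabla\mu_i(\beta)\,u\bigl(y_i-\mu_i(\beta);\alpha\bigr),\qquad
U_\alpha=\frac2{\alpha^3}\Bigl\{\sum_i\cosh\bigl(y_i-\mu_i(\beta)\bigr)-n-\frac{n\alpha^2}2\Bigr\}. \tag{3}
$$

Write $u_i$, $u_i'$ and $\dot u_i$ for the values of $u$, $u'$ and $\partial u/\partial\alpha$ at $(\varepsilon_i;\alpha)$. The density decays faster than any exponential, so integration by parts gives

$$
\mathbb E(u_i\sinh\varepsilon_i)=c,\qquad \omega:=\mathbb E(u_i^2)=\mathbb E(u_i'). \tag{4}
$$

At the true parameter, $U_\beta$ is odd in $\varepsilon$ and $U_\alpha$ is even, so they are uncorrelated. By (2) and (4), the Fisher information is

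$$
K=\operatorname{diag}\{V^{-1},\,2n/\alpha^2\},\qquad V=(\omega D^\top D)^{-1}.
$$

The value of $\omega$ is needed only to express the results in their published form. With $k=2/\alpha$, we have $4u_i'=k^2\cosh\varepsilon_i-(1+Z_i^2/k^2)^{-1}$ and

$$
\mathbb E\,\frac1{1+Z_i^2/k^2}
=\mathbb E\int_k^\infty x\,e^{-(x^2-k^2)(1+Z_i^2/k^2)/2}\,dx
=k\,e^{k^2/2}\int_k^\infty e^{-x^2/2}\,dx .
$$

Hence

$$
4\omega=\psi_1(\alpha):=2+\frac4{\alpha^2}-\frac{\sqrt{2\pi}}\alpha\Bigl\{1-\operatorname{erf}\Bigl(\frac{\sqrt2}\alpha\Bigr)\Bigr\}e^{2/\alpha^2}. \tag{5}
$$

Lemonte and Cordeiro assume that $\ell$ is regular up to third order (Cox and Hinkley, 1974, Ch. 9), that all joint cumulants are $O(n)$, and that the MLE $\widehat\theta$ has its usual first-order behaviour. We use these assumptions in the following explicit form, on which the Cox–Snell expansion also rests.

- **(C1)** $K^{-1}=O(n^{-1})$, $\widehat\theta-\theta=O_p(n^{-1/2})$, and $U(\widehat\theta)=0$ with probability tending to one.
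- **(C2)** The second and third derivatives of $\ell$ at $\theta$ have means and variances $O(n)$.
- **(C3)** Uniformly within distance $O(n^{-1/2})$ of $\theta$, the score differs by $o_p(1)$ from its Taylor polynomial of degree two at $\theta$.

For example, (C2) and (C3) hold if the first three derivatives of the $\mu_i$ are uniformly bounded and equicontinuous near $\beta$. Indeed, each partial derivative of $\log\pi$ is bounded by a multiple of $\cosh x$, locally uniformly in $\alpha$. This gives (C2). It also shows that the third derivatives of $\ell$ vary by $o(1)\sum_i\cosh\varepsilon_i=o_p(n)$ on shrinking neighbourhoods of $\theta$, which gives (C3).

The $n^{-1}$ bias has the same meaning here as in Cox and Snell (1968). It is $B(\widehat\theta)=\mathbb E(Q)$, where $Q$ is the second-order term in

$$
\widehat\theta-\theta=K^{-1}U(\theta)+Q+o_p(n^{-1}). \tag{6}
$$

We require $nQ$ to be uniformly integrable, so that (6) determines $\mathbb E(Q)$ up to $o(n^{-1})$. If $n$ times the remainder is also uniformly integrable, then $\mathbb E(\widehat\theta)-\theta=B(\widehat\theta)+o(n^{-1})$.

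## 3 Biases of estimates of $\beta$ and $\alpha$

The first-order term $K^{-1}U(\theta)$ has components

$$
b=V\sum_i d_iu_i,\qquad a=\frac1{n\alpha}\sum_i(\cosh\varepsilon_i-c).
$$

Thus $b$ is the coefficient vector in the least-squares regression of $(u_i/\omega)$ on $D$. It is odd in $\varepsilon$, whereas $a$ is even. Both have mean zero, and (2), (4) and independence give

$$
\mathbb E(bb^\top)=V,\qquad \mathbb E(bu_i)=\omega Vd_i,\qquad \mathbb E(b\sinh\varepsilon_i)=cVd_i,\qquad \mathbb E(a^2)=\frac{\alpha^2}{2n}. \tag{7}
$$

By (C2) and Chebyshev's inequality, each linear or quadratic Taylor coefficient of $U$ is the sum of a mean of order $O(n)$ and a centred part of order $O_p(n^{1/2})$. By (C1) and (C3), it follows that $0=U(\theta)-K(\widehat\theta-\theta)+O_p(1)$, so that

$$
\widehat\beta-\beta=b+O_p(n^{-1}),\qquad \widehat\alpha-\alpha=a+O_p(n^{-1}).
$$

The following replacements therefore change the Taylor polynomial of the score, evaluated at $\widehat\theta$, by only $O_p(n^{-1/2})$.

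> **(R)** Replace the quadratic coefficients by their means. Then replace $(\widehat\beta-\beta,\widehat\alpha-\alpha)$ by $(b,a)$ in the quadratic terms and in the centred part of the linear terms.

This yields an expansion of the form (6). Uniform integrability holds because the normalized independent sums $\sqrt n\,b$ and $\sqrt n\,a$ have bounded fourth moments, so that $nQ$ is bounded in $L^{4/3}$ by Hölder's inequality. It remains to take the means of the retained terms.

**The regression parameters.** Up to terms of degree two in $(\delta,\tau)$, the value of $U_\beta$ at $(\beta+\delta,\alpha+\tau)$ is

$$
\sum_i\{d_i+M_i\delta+q_i(\delta)\}\;u\bigl(\varepsilon_i-d_i^\top\delta-\tfrac12\delta^\top M_i\delta;\ \alpha+\tau\bigr),
$$

where $q_i$ is a nonrandom vector of quadratic forms. We split its Taylor polynomial into two parts.

The terms free of $M_i$ and $q_i$ come from

$$
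\sum_i d_i\,u(\varepsilon_i-d_i^\top\delta;\ \alpha+\tau),
$$

the score of a linear model. This function changes sign under $(\varepsilon,\delta)\mapsto(-\varepsilon,-\delta)$. So does its Taylor polynomial, even after coefficients are replaced by their means, because $\varepsilon$ and $-\varepsilon$ have the same law. The mean of its linear part is $-V^{-1}\delta$. Since $b$ is odd and $a$ is even, (R) turns these terms into $-V^{-1}(\widehat\beta-\beta)+W$, where $W$ is an odd function of $\varepsilon$. Hence $\mathbb E(W)=0$, and we need not calculate $W$.

The remaining terms are

$$
\sum_i M_i\delta\,(u_i-u_i'd_i^\top\delta+\dot u_i\tau)-\frac12\sum_i u_i'\,d_i\,\delta^\top M_i\delta+\sum_i u_i\,q_i(\delta).
$$

Here $\mathbb E(u_i)=\mathbb E(\dot u_i)=0$ by oddness, and $\mathbb E(u_i')=\omega$. By (R), the equation $U_\beta(\widehat\theta)=0$ becomes

$$
V^{-1}(\widehat\beta-\beta)=W+\sum_i M_ib\,(u_i-\omega d_i^\top b)-\frac\omega2\sum_i d_i\,b^\top M_ib+o_p(1). \tag{8}
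$$

The first sum has mean zero because least-squares coefficients are uncorrelated with residuals. Explicitly, (7) gives $\mathbb E\{b(u_i-\omega d_i^\top b)\}=\omega Vd_i-\omega Vd_i=0$. Only the last sum contributes.

Let $h$ be the $n$-vector with entries $h_i=-\tfrac12\mathbb E(b^\top M_ib)=-\tfrac12\operatorname{tr}(M_iV)$. Multiplying (8) by $V$ and using $4\omega=\psi_1(\alpha)$, we obtain

$$
\boxed{\,B(\widehat\beta)=(D^\top D)^{-1}D^\top h,\qquad h=-\frac2{\psi_1(\alpha)}\,G\operatorname{vec}\{(D^\top D)^{-1}\}.\,} \tag{9}
$$

**The shape parameter.** By (3), the equation $U_\alpha(\widehat\theta)=0$ is exactly

$$
nc+n\alpha(\widehat\alpha-\alpha)+\frac n2(\widehat\alpha-\alpha)^2=\sum_i\cosh\bigl(y_i-\mu_i(\widehat\beta)\bigr).
$$

The right side equals $nc+\alpha^3U_\alpha(\widehat\beta,\alpha)/2$, so (C3) and (R) apply to it. Its Taylor polynomial in $\delta=\widehat\beta-\beta$ is

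$$
\sum_i\Bigl\{\cosh\varepsilon_i-\bigl(d_i^\top\delta+\tfrac12\delta^\top M_i\delta\bigr)\sinh\varepsilon_i+\tfrac12(d_i^\top\delta)^2\cosh\varepsilon_i\Bigr\}.
$$

Since $\mathbb E(\sinh\varepsilon_i)=0$ and $n(\widehat\alpha-\alpha)^2=na^2+o_p(1)$, we find

$$
n\alpha(\widehat\alpha-\alpha)=n\alpha a-\frac n2a^2-\sum_i d_i^\top b\,\sinh\varepsilon_i+\frac c2\sum_i(d_i^\top b)^2+o_p(1). \tag{10}
$$

Now $\sum_i d_i^\top Vd_i=\operatorname{tr}(VD^\top D)=p/\omega$. By (7), the four terms on the right have means $0$, $-\alpha^2/4$, $-cp/\omega$ and $cp/(2\omega)$. Adding them and using $c/(2\omega)=(2+\alpha^2)/\psi_1(\alpha)$ gives

$$
\boxed{\,B(\widehat\alpha)=-\frac1n\left\{p\,\frac{2+\alpha^2}{\alpha\,\psi_1(\alpha)}+\frac\alpha4\right\}.\,} \tag{11}
$$

This completes the proof: *in model (1), for every $\alpha>0$ and under (C1)–(C3), the $n^{-1}$ biases of the MLEs are given by (9) and (11).* These are equations (5) and (6) of Lemonte and Cordeiro (2009), who write $d$ for our $h$.

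The proof also accounts for the form of the results. In (11), the term $\alpha/4$ comes from taking the square root of $\widehat\alpha^2$. The term in $p$ comes from replacing errors by residuals in $\sum_i\cosh\varepsilon_i$, which lowers the mean of this sum by $c/(2\omega)$ for each fitted parameter. The Hessians $M_i$ are absent from (11) because they multiply the odd function $\sinh\varepsilon_i$.

The biases of the fitted means follow at once. For fixed $i$, we have $\widehat\mu_i-\mu_i=d_i^\top(\widehat\beta-\beta)+\tfrac12b^\top M_ib+o_p(n^{-1})$. Hence $\widehat\mu_i$ has asymptotic variance $d_i^\top Vd_i$ and

$$
B(\widehat\mu_i)=d_i^\top B(\widehat\beta)+\tfrac12\operatorname{tr}(M_iV).
$$

So the regression of $h$ on $D$ has coefficients $B(\widehat\beta)$ and residuals $-B(\widehat\mu_i)$.

## 4 Special models

In the model of Rieck and Nedelman (1991), every $M_i$ vanishes. Only the odd term $W$ remains in (8), and $B(\widehat\beta)=0$.

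Next, take the partially nonlinear model $\mu=X\lambda+\eta g(\gamma)$, where $X$ is known, $\eta$ and $\gamma$ are scalars and $\beta=(\lambda^\top,\eta,\gamma)^\top$. With primes now denoting derivatives in $\gamma$, we have $h=-V_{\eta\gamma}\,g'-\tfrac12\eta V_{\gamma\gamma}\,g''$. The last column of $D$ is $\eta g'$, so (9) gives

$$
B(\widehat\beta)=-\frac{V_{\eta\gamma}}\eta\,e_p-\frac\eta2\,V_{\gamma\gamma}(D^\top D)^{-1}D^\top g'',
$$

where $e_p$ is the last coordinate vector. This is equation (8) of Lemonte and Cordeiro (2009).

Finally, the normal limit provides a check on (11). As $\alpha\to0$, the variable $\varepsilon_i/\alpha$ becomes standard normal and $\alpha^2\psi_1(\alpha)\to4$. Thus $B(\widehat\alpha)/\alpha\to-(2p+1)/(4n)$. This agrees with the $n^{-1}$ term of $\mathbb E\{(\chi^2_{n-p}/n)^{1/2}\}-1$, the exact relative bias of the MLE of the standard deviation in a normal linear model.

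## 5 Conclusions

Both bias formulae for Birnbaum–Saunders nonlinear regression follow from the two expansions (8) and (10) and the second moments (7). In (8), one term has mean zero by symmetry, another by least-squares orthogonality, and the third gives the bias of $\widehat\beta$. In (10), a single trace gives the dependence of the bias of $\widehat\alpha$ on the design. Neither a general bias formula nor the value of any third-order cumulant is required.
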